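# Exact output regulation by Hankel learning for unknown, algebraically minimal polynomial exosystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit, smooth, finite-dimensional regulator is constructed for global output regulation when the exosystem is nonlinear and its equations are unknown. The plant has input-to-state stable inverse dynamics and known control direction, and it either has relative degree one or is in output feedback form. The steady-state input is assumed to be the output of some polynomial system whose state exponentially approaches a compact invariant set in which every orbit is Zariski dense. Such sets include all periodic orbits and minimal tori and, for almost every polynomial vector field, all chaotic sets without equilibria. We first prove that every such input satisfies a polynomial differential equation that is nonsingular along the whole steady state. Its order and degree are bounded in terms of the dimension and degree of the generator alone. The regulator learns this equation from the kernel of a multivariate Hankel matrix. It needs only these two bounds and a function dominating the growth of the plant nonlinearities. With a dynamic gain, all signals remain bounded and the error tends to zero. With a constant gain above a signal-dependent threshold, the error decays exponentially. Conversely, on a minimal set of the exosystem, the assumption is necessary for regulation by any controller composed of smooth elementary functions.

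## I. Introduction

A smooth controller with bounded state can remove a tracking error only if it can generate the input that holds the error at zero. This is the internal model principle [1], [2]. The difficulty is to write such a generator down when the plant and the exosystem are uncertain. If the exosystem is linear and neutrally stable and the steady-state input is polynomial in its state, then that input is a trigonometric polynomial [3]. It obeys a linear differential equation, of which only the coefficients are unknown. For a nonlinear exosystem, even the form of the equation is unknown.

Existing designs can be grouped by the internal model they use. The nonlinear internal model of [4] assumes a known differential equation, solved for the highest derivative of the steady-state input. Adaptive and regression-based designs [5]–[7] allow unknown parameters within a postulated model structure. The generic internal model of [8], a stable linear filter followed by a continuous map, needs no such structure. However, no general formula for the map is known. Identification and Gaussian process methods approximate it [9], [10], and [9] obtains exact regulation when the model set contains the right map.

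An explicit map was given by Wang, Guay, Chen and Braatz [11], building on [12]. They form a Hankel matrix from the filter state and use it to learn the linear equation of the steady-state input. The method has been extended to arbitrary relative degree in [13], [14]. These constructions require a linear exosystem and a known number of modes, all of them excited. The lack of a general analytic expression is noted again in [14].

This paper carries the Hankel approach to nonlinear exosystems of unknown structure. Elimination shows that the output of any polynomial system satisfies some polynomial equation $F(u,\dot u,\dots,u^{(n)})=0$. But $\partial F/\partial u^{(n)}$ may vanish along the signal, and there the equation need not define a Lipschitz internal model. Such singularities are familiar from observer theory [15]. Our main structural result, Theorem 1, is that on an *algebraically minimal* set they can always be removed by raising the order. One order and one degree serve all generators of a given size, and no observability is required.

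Theorem 1 leads to a closed formula that predicts the next derivative of the steady-state input from a multivariate Hankel matrix. Theorems 2 and 3 show that the resulting regulator achieves global regulation of minimum-phase plants. It uses no equations of the exosystem, no bounds on its state or parameters, and no knowledge of which modes are present. Theorem 4 shows that on minimal sets, for large enough order and degree, it solves every problem of the relative-degree-one class that a smooth elementary controller can solve with full knowledge of the model.

Several ingredients are borrowed. The high-gain structure is that of [4], so the learned map enters the state equation of the internal model. We do not give a formula for the output map of [8]. Hankel learning, smooth cutoffs and a dynamic gain are used in [11], and the filtered Gram matrix goes back to [16]. Polynomial relations are extracted from data or moment matrices in [17]–[19]. To our knowledge, Theorem 1 and the exact regulation results built on it are new.

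Section II states the problem and the objectives. Section III develops the framework for relative degree one. Section IV treats higher relative degree and the converse. Section V gives examples, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. $L_S$ is the Lie derivative along $S$, and smooth means $C^\infty$. For a function $F$ of $\eta_0,\eta_1,\dots$, we write $\partial_jF=\partial F/\partial\eta_j$ and $TF=\sum_j\eta_{j+1}\partial_jF$. An invariant set is invariant in both time directions. A nonempty compact invariant set is *minimal* if each of its orbits is dense in it. Scalar functions act on symmetric matrices through their eigenvalues. The positive constants $c,C$ may change from line to line. They may depend on the exogenous trajectory, but not on time, the gain $k$, or the initial states of the plant and regulator.

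## II. Problem Formulation and Objectives

### A. System models and problem formulation

Consider the plant and exosystem
$$
\dot z=f(z,y,v),\qquad \dot y=g(z,y,v)+b(z,y,v)u,\qquad e=y-h(v),\qquad \dot v=s(v), \tag{1}
$$
with $z\in\mathbb R^{n_z}$, scalar $y,u,e$, and smooth data. Uncertain parameters are included in $v$ as constant components. The state $v$ evolves in a compact forward invariant set $\mathbb V$. For $v\in\mathbb V$ we assume $0<\underline b\le b\le\bar b$, with unknown bounds.

**Problem 1.** Find a smooth finite-dimensional controller driven by $e$ such that, for all $v(0)\in\mathbb V$ and all initial states of the plant and controller, the closed-loop solution is defined and bounded on $[0,\infty)$ and $e(t)\to0$.

### B. Standard assumptions

**Assumption 1** (Regulator equations). There is a smooth $\mathbf z(v)$ with $L_s\mathbf z=f(\mathbf z,h,v)$ on $\mathbb V$.

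The steady-state input is then $\mathbf u(v)=\big(L_sh-g(\mathbf z,h,v)\big)/b(\mathbf z,h,v)$. Put $\bar z=z-\mathbf z(v)$.

**Assumption 2** (Minimum phase). There are a smooth, positive definite and proper $V_z(\bar z)$, a continuous $\gamma_0>0$, and $\alpha\in\mathcal K_\infty$ with $\liminf_{\varsigma\to0^+}\alpha(\varsigma)/\varsigma^2>0$, such that
$$\dot V_z\le-\alpha(\|\bar z\|)+\gamma_0(e)e^2\qquad\text{for } v\in\mathbb V.$$

The following consequence is proved in Appendix A by a change of supply rate [20].

**Property 1.** Let $p(\bar z,e,v)$ be smooth, possibly vector valued, with $p(0,0,v)=0$ on $\mathbb V$. There are a smooth, positive definite and proper $U(\bar z)$ and a continuous $\gamma\ge1$ such that
$$\dot U\le-cU-\|p\|^2+\gamma(e)e^2. \tag{2}$$

Define $\beta=\int_0^e b(z,h(v)+\varsigma,v)^{-1}d\varsigma$. Then $e\beta\ge e^2/\bar b$ and $|\beta|\le|e|/\underline b$. The partial derivatives of $\beta$ in $z$ and $v$ vanish at $e=0$, so
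$$\dot\beta=u-\mathbf u+p(\bar z,e,v) \tag{3}$$
for a smooth $p$ with $p(0,0,v)=0$. From now on, $U$ and $\gamma$ refer to this $p$. Fix any smooth $\rho\ge1$ with
$$\gamma(e)/\rho(e)\to0\quad\text{as }|e|\to\infty. \tag{4}$$
This is the only quantitative information about the plant that the regulator uses. One $\rho$ can satisfy (4) for countably many functions $\gamma$, and hence for a whole increasing sequence of sets $\mathbb V$.

### C. Polynomial steady-state generators

A *polynomial generator of size $d$* is a system
$$\dot x=S(x),\qquad \text{output }H(x),\qquad x\in\mathbb R^d, \tag{5}$$
where $S$ and $H$ are real polynomials of degree at most $d$. Smaller systems are padded with zero states. A nonempty compact invariant set $\mathbb X$ of (5) is *algebraically minimal* if every polynomial that vanishes on one orbit in $\mathbb X$ vanishes on all of $\mathbb X$.

**Assumption 3.** For each $v(0)\in\mathbb V$ there are a polynomial generator of size $d$, an algebraically minimal set $\mathbb X$ and a solution $x(t)$ such that $\mathbf u(v(t))=H(x(t))$ and $\delta(t)=\operatorname{dist}(x(t),\mathbb X)$ is zero or decays exponentially.

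The generator may depend on $v(0)$. Only $d$ is known.

**Remark 1.** Every minimal set is algebraically minimal. This includes equilibria, periodic orbits and the closures of quasi-periodic orbits. The condition also admits chaos. By [21, Theorem A], in dimension and degree at least two, there is a countable union of proper algebraic sets of coefficients outside which every nonconstant solution of a polynomial vector field has algebraically independent components. For Lebesgue-almost every such field, therefore, every nonempty compact invariant set without equilibria is algebraically minimal.

### D. Objectives

Let $H_j=L_S^jH$ and $J_n=(H_0,\dots,H_n)$. Then $\xi(t)=J_n(x(t))$ consists of $\mathbf u$ and its first $n$ time derivatives. Call a pair of positive integers $(n,m)$ *admissible* if some real polynomial $F(\eta_0,\dots,\eta_n)$ of degree at most $m$ satisfies
$$F=0\quad\text{and}\quad\partial_nF>0\qquad\text{on }J_n(\mathbb X). \tag{6}$$

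**Objective 1.** Show that one pair $(n,m)$ is admissible for all generators of size $d$ and all their algebraically minimal sets.

**Objective 2.** Solve Problem 1 by an explicit regulator that uses only $n$, $m$ and $\rho$.

## III. A Nonparametric Learning Framework for Nonlinear Exosystems

### A. A nonsingular equation for the steady-state input

**Theorem 1.** For every $d$ there are integers $n_d,m_d$ such that every pair $(n,m)$ with $n\ge n_d$ and $m\ge m_d$ is admissible for every polynomial generator of size $d$ and each of its algebraically minimal sets.

The proof works over $\mathbb C$. Let $S$ and $H$ be polynomial on $\mathbb C^{d'}$. Call an algebraic set invariant if the local complex flow of $S$ preserves it. The irreducible components of such a set are invariant, because a general point of one component lies on no other.

For an irreducible invariant algebraic set $X$, let $Y_n$ be the Zariski closure of $J_n(X)$, and let $I(Y_n)$ be its ideal. Define the Zariski open subset
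$$O_n=\{x\in X:\ \partial_nF(J_n(x))\ne0\ \text{ for some }F\in I(Y_n)\}.$$
If $F\in I(Y_n)$, then $TF\in I(Y_{n+1})$ and $\partial_{n+1}TF=\partial_nF$. Hence $O_n\subset O_{n+1}$.

**Lemma 1.** There are an invariant algebraic set $X'\subsetneq X$ and an integer $n$ such that $X\setminus X'\subset O_n$.

*Proof.* An increasing chain of Zariski open sets stabilizes. It therefore suffices to find $X'$ such that each $x\in X\setminus X'$ lies in some $O_n$.

*Step 1: the equation of lowest order.* Let $\mu$ be the least integer for which $H_0,\dots,H_\mu$ are algebraically dependent on $X$. If $\mu=0$, then $H$ is constant on $X$ and $O_0=X$. Otherwise $Y_\mu=\{F=0\}$ for an irreducible $F$, and $Q=\partial_\mu F$ does not vanish identically on $Y_\mu$.

For $j\ge1$, $T^jF$ equals $Q\eta_{\mu+j}$ plus a polynomial in the earlier variables. Thus, for $n\ge\mu$, the set
$$Y_n^\circ=\{F=TF=\dots=T^{n-\mu}F=0,\ Q\ne0\}$$
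is a graph over $Y_\mu\cap\{Q\ne0\}$. It is smooth and irreducible of dimension $\mu$. It contains $Y_n\cap\{Q\ne0\}$ as a closed subset of dimension at least $\mu$, so the two sets coincide.

Consequently $\dim Y_n=\mu$, the points of $Y_n^\circ$ are smooth points of $Y_n$, and they are dense in $Y_n$ in the Euclidean topology. Each of them is the $n$-jet of a local holomorphic solution of the differential equation $F=0$.

*Step 2: a smooth branch.* Let $Z$ be the union of the singular locus of $X$, the zero set of $Q\circ J_\mu$ in $X$, and the set of smooth points at which $J_\mu|_X$ has rank less than $\mu$. This is a proper algebraic subset of $X$. Let $X'\subset Z$ be the common zero set of the polynomials in $I(Z)$ and all their iterated Lie derivatives. It is algebraic and invariant.

Fix $x\in X\setminus X'$. Its trajectory satisfies $x(t)\notin Z$ for small $t\ne0$. The flow is a local biholomorphism preserving $X$, so $X$ is smooth at $x$.

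A tangent vector to $X$ is annihilated by all $dH_j$ exactly when its image under the linearized flow is annihilated by $dH$ for all small times. By analyticity, the dimension of this common kernel is constant along the trajectory. At $x(t)\notin Z$ its codimension is $\mu$, because the rank of $J_n|_X$ never exceeds $\dim Y_n$. Hence, for some $l\ge\mu$, both $J_l|_X$ and $J_{l+1}|_X$ have constant rank $\mu$ near $x$.

By the constant rank theorem, $J_{l+1}$ maps a small neighborhood of $x$ in $X$ onto a $\mu$-dimensional complex manifold $\Sigma\subset Y_{l+1}$. Dropping the last coordinate is an immersion of $\Sigma$. After shrinking $\Sigma$, there is therefore a holomorphic $\varphi$ with
$$\eta_{l+1}=\varphi(\eta_0,\dots,\eta_l)\quad\text{on }\Sigma. \tag{7}$$

*Step 3: differentiation removes the other branches.* The analytic germ of $Y_{l+1}$ at $J_{l+1}(x)$ has pure dimension $\mu$, so $\Sigma$ is one of its irreducible components. Let $\Sigma'$ be the union of the others. Points of $\Sigma\cap\Sigma'$ are singular points of $Y_{l+1}$. For small $t\neq0$, the point $J_{l+1}(x(t))$ lies in $\Sigma\cap Y_{l+1}^\circ$, and hence not in $\Sigma'$.

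There is thus a holomorphic germ $G$ that vanishes on $\Sigma'$ and satisfies $G(J_{l+1}(x(t)))\not\equiv0$. If $\Sigma'$ is empty, take $G=1$. Let $j$ be the order of vanishing of this function at $t=0$, and put $n=l+1+j$. Then $T^jG\ne0$ near $J_n(x)$.

Take any $a\in Y_n^\circ$ near $J_n(x)$, and consider the solution of $F=0$ with $n$-jet $a$. Since $T^jG(a)\ne0$, the function $G$ is nonzero on the $(l+1)$-jet of this solution for small $t\ne0$. That jet lies in $Y_{l+1}$, so it lies in $\Sigma$. The solution therefore satisfies (7). Differentiating $j$ times at $t=0$ gives
$$a_n=(T^j\varphi)(a_0,\dots,a_{n-1}).$$
By density, $\eta_n-T^j\varphi$ vanishes on $Y_n$ near $J_n(x)$.

The ideal of holomorphic germs vanishing on a complex algebraic set is generated by the polynomials vanishing on it [22, Proposition 4]. Hence $\eta_n-T^j\varphi=\sum_iG_iF_i$, with $G_i$ holomorphic and $F_i\in I(Y_n)$. Applying $\partial_n$ at $J_n(x)$ gives $1=\sum_iG_i\,\partial_nF_i$. Therefore $x\in O_n$. ∎

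*Proof of Theorem 1.* Append all coefficients of (5) to the state as constants. This gives one polynomial system on $\mathbb C^{d'}$ that depends only on $d$. Apply Lemma 1 to $\mathbb C^{d'}$, then to each irreducible component of the resulting exceptional set, and so on. The dimension drops at each stage, so we obtain a finite family of irreducible invariant sets $X$. Choose $n_d\ge1$ for which Lemma 1 holds on all of them.

For each $X$, let $F_1,F_2,\dots$ be the real and imaginary parts of a finite set of generators of $I(Y_{n_d})$, and put
$$F_X=\sum\nolimits_iF_i\,\partial_{n_d}F_i .$$
Let $m_d\ge1$ bound the degrees of these finitely many polynomials $F_X$.

Now let $\mathbb X$ be algebraically minimal, with its coefficients appended. Choose a member $X$ of the family of least dimension that meets $\mathbb X$. Then $X$ contains an orbit of $\mathbb X$, and hence all of $\mathbb X$. By the choice of $X$, the set $X'$ does not meet $\mathbb X$. So $\mathbb X\subset O_{n_d}$, and on $J_{n_d}(\mathbb X)$,
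$$F_X=0,\qquad \partial_{n_d}F_X=\sum\nolimits_i(\partial_{n_d}F_i)^2>0 .$$
For $n>n_d$, use $T^{n-n_d}F_X$. The operator $T$ does not raise the degree. ∎

### B. An explicit nonlinear mapping

Let $\phi(\eta)$ be the vector of all monomials of degree at most $m$ in $\eta=(\eta_0,\dots,\eta_n)$, including the constant $1$. Put
$$\Phi=\frac{\phi\phi^\top}{\|\phi\|^2},\qquad \phi_0=\sum_{j<n}\eta_{j+1}\partial_j\phi,\qquad \phi_1=\partial_n\phi .$$
Time averages of $\Phi$ are multivariate Hankel matrices, and $\frac{d}{dt}\phi(\xi)=\phi_0(\xi)+\phi_1(\xi)\mathbf u^{(n+1)}$.

Fix a smooth $\Psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For symmetric $\Theta$ and $k\ge1$, define
$$
\begin{gathered}
\Pi=\Psi(k\Theta),\qquad a_0=\phi_1^\top\Pi\phi_0,\qquad a_1=\phi_1^\top\Pi\phi_1,\\
\chi_0=-\frac{a_0}{a_1+\Psi(ka_1)},\qquad \chi(\eta,\Theta,k)=\chi_0\,\Psi(\chi_0/k).
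\end{gathered} \tag{8}
$$
The denominator is positive because $a_1\ge0$. Fourier inversion of $\Psi$ shows that $\Pi$ depends smoothly on $k\Theta$. Hence $\chi$ is smooth everywhere, and $|\chi|\le2k$.

The matrix $\Pi$ selects the polynomial relations that the data nearly satisfy. The ratio $-a_0/a_1$ is the next derivative that best preserves all of them, in the least-squares sense. The regulator never has to single out the polynomial in (6).

Let $\Pi^\star$ be the orthogonal projector onto the space of true relations,
$$\mathcal N=\{\theta:\ \theta^\top\phi=0\text{ on }J_n(\mathbb X)\},$$
and put $\Pi^\perp=I-\Pi^\star$. Define $\Theta^\star$ by
$$\dot\Theta^\star=-\Theta^\star+\Pi^\perp\Phi(\xi)\Pi^\perp,\qquad\Theta^\star(0)=0 .$$
Write $\tilde\eta=\eta-\xi$, $\tilde\Theta=\Theta-\Theta^\star$ and $\Delta=\chi(\eta,\Theta,k)-\mathbf u^{(n+1)}$.

**Lemma 2.** Let Assumption 3 hold and let $(n,m)$ be admissible. There are $t_0$ and $k_0$ such that, for all $t\ge t_0$, $k\ge k_0$, $\eta$ and symmetric $\Theta$,
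$$\|\Pi-\Pi^\star\|\le Ck\|\tilde\Theta\|,\qquad |\Delta|\le Ck^2\big(\|\tilde\eta\|+\|\tilde\Theta\|+\delta\big). \tag{9}$$

*Proof.* Let $\theta\perp\mathcal N$ be a unit vector. The integral of $\theta^\top\Phi(J_n(x))\theta$ over a unit time interval of an orbit in $\mathbb X$ is positive. Otherwise $\theta^\top\phi\circ J_n$ would vanish on the whole orbit by analyticity, and hence on $\mathbb X$. By compactness and continuity, the integral has a positive lower bound for all such $\theta$ and all initial points near $\mathbb X$. For large $t$ we thus have $\Theta^\star\ge c\Pi^\perp$ and $\Theta^\star\Pi^\star=0$. It follows that $\Psi(k\Theta^\star)=\Pi^\star$ for $k\ge2/c$.

For symmetric matrices $P_1,P_2$ with orthonormal eigenpairs $(\lambda_i,\theta_i)$ and $(\lambda_j',\theta_j')$,
$$\|\Psi(P_1)-\Psi(P_2)\|^2=\sum_{i,j}|\Psi(\lambda_i)-\Psi(\lambda'_j)|^2(\theta_i^\top\theta'_j)^2\le(\sup|\Psi'|)^2\|P_1-P_2\|^2 .$$
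This proves the first bound.

By (6), some $\theta\in\mathcal N$ satisfies $\theta^\top\phi_1>0$ on $J_n(\mathbb X)$. At $\xi(t)$, for large $t$, we therefore have
$$\phi_1^\top\Pi^\star\phi_1\ge(\theta^\top\phi_1)^2/\|\theta\|^2\ge c .$$
The polynomial map $\Pi^\star\phi\circ J_n$ vanishes on the invariant set $\mathbb X$, and so does its Lie derivative. Hence $\|\Pi^\star(\phi_0(\xi)+\phi_1(\xi)\mathbf u^{(n+1)})\|\le C\delta$. Multiplying by $\phi_1^\top$ shows that, at $(\eta,\Pi)=(\xi,\Pi^\star)$, the ratio $-a_0/a_1$ is within $C\delta$ of $\mathbf u^{(n+1)}$.

Put $\sigma=\|\tilde\eta\|+\|\Pi-\Pi^\star\|$. Since $\xi$ is bounded, there is $\sigma_0>0$ such that, on $\sigma\le\sigma_0$, $a_1$ is bounded away from zero and the ratio is bounded and Lipschitz in $(\eta,\Pi)$. These bounds are uniform in $t\ge t_0$ and do not involve $k$. For large $k$, both scalar cutoffs in (8) are inactive on this set, so $|\Delta|\le C(\sigma+\delta)$. If $\sigma>\sigma_0$ and $k$ is large, then $|\Delta|\le3k\le3k\sigma/\sigma_0$. In both cases the second bound follows from the first. ∎

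### C. The learning regulator

Let $A$ be the upper shift matrix of size $n+1$, $B=(0,\dots,0,1)^\top$ and $\Gamma=(1,0,\dots,0)$. Choose $N$ so that $M=A-N\Gamma$ is Hurwitz. Put $\ell=k^3$ and $D=\operatorname{diag}(1,\ell,\dots,\ell^n)$. The regulator, with symmetric $\Theta$, is
$$
\begin{aligned}
\dot\eta&=A\eta+B\chi(\eta,\Theta,k)+\ell DNu_s,\\
\dot\Theta&=-\Theta+\Phi(\eta),\\
u&=\eta_0+u_s,\qquad u_s=-k^4\rho(e)e .
\end{aligned} \tag{10}
$$
The gain $k$ is either constant or generated by
$$\dot k=\frac{e^2}{1+e^2},\qquad k(0)\ge1. \tag{11}$$

**Theorem 2.** Let Assumptions 1–3 and (4) hold. Let $(n,m)$ be admissible for each $v(0)\in\mathbb V$, as is the case if $n\ge n_d$ and $m\ge m_d$.

(i) The regulator (10), (11) solves Problem 1.

(ii) For each $v(0)$ there is $k^*$, independent of the initial states of the plant and regulator, with the following property. For every constant $k\ge k^*$, all solutions are bounded, and $e$, $\eta-\xi$ and $\Pi-\Pi^\star$ tend to zero exponentially.

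(iii) If a bounded continuous disturbance $w(t)$ is added to the plant input in (ii), then all solutions remain bounded and $\limsup|e|\le Ck^{-3/2}\limsup|w|$.

For the proof, let the plant input be $\eta_0+u_s+w$, and let $k\ge1$ be any $C^1$ function with $0\le\dot k\le1$. Introduce the coordinates
$$\bar\eta=D^{-1}\tilde\eta,\qquad\omega=\ell\beta,\qquad\zeta=\bar\eta-N\omega .$$
Put $\nu=3\dot k/k$ and $E=\operatorname{diag}(0,1,\dots,n)$. From (3), $\dot\xi=A\xi+B\mathbf u^{(n+1)}$ and $D^{-1}AD=\ell A$, we obtain
$$
\begin{aligned}
\dot\omega&=\ell(\Gamma\bar\eta+u_s+p+w)+\nu\omega,\\
\dot\zeta&=\ell\big(M\zeta+MN\omega-N(p+w)\big)+\ell^{-n}B\Delta-\nu(E\bar\eta+N\omega).
\end{aligned} \tag{12}
$$
Let $P>0$ solve $PM+M^\top P=-2I$, and define
$$
\begin{gathered}
W=\ell^{-1}(\zeta^\top P\zeta+\omega^2)+c_1U,\qquad V=\ell^{2n}W+c_2\|\tilde\Theta\|^2,\\
R=\|\zeta\|^2+\omega^2+U+p^2+\rho(e)e^2 .
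\end{gathered}
$$
These functions satisfy
$$\ell e^2\le CW,\qquad W\le CR,\qquad\|\tilde\eta\|^2\le C\ell^{2n}R. \tag{13}$$

**Lemma 3.** The constants $c_1,c_2>0$ can be chosen so that
$$\dot W\le-cR+C(\dot kW+\ell^2+w^2) \tag{14}$$
always holds, and so that, for some $k^*$, whenever $t\ge t_0$ and $k\ge k^*$,
$$\dot V\le-c(V+\ell^{2n}R)+C(\delta^2+\ell^{2n}w^2). \tag{15}$$

*Proof.* The factor $\ell^{-1}$ is nonincreasing. By (12) and Young's inequality, the derivative of the first term of $W$ is at most
$$-\|\zeta\|^2+2\omega u_s+C_0(\omega^2+p^2+w^2+\ell^{-2n-2}\Delta^2+\nu W).$$
Moreover, $\omega u_s\le-k\ell^2\rho(e)e^2/\bar b$ and $\omega^2\le\ell^2e^2/\underline b^2$. Take $c_1=C_0+1$ and use (2), with half of the term $2\omega u_s$ reserved for $R$. This gives
$$\dot W\le-cR+\ell^2e^2\big(C\gamma(e)-k\rho(e)/\bar b\big)+C(\nu W+\ell^{-2n-2}\Delta^2+w^2). \tag{16}$$
By (4), the middle term is at most $C\ell^2$ for all $k\ge1$. Also $|\Delta|\le2k+C$. This proves (14).

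Since $\gamma/\rho$ is bounded, the middle term of (16) is nonpositive for large $k$. By (9), (13) and $\ell=k^3$,
$$\ell^{-2}\Delta^2\le Ck^{-2}(\ell^{2n}R+\|\tilde\Theta\|^2+\delta^2).$$
Using $\nu\le3/k$, we obtain
$$\tfrac{d}{dt}(\ell^{2n}W)\le-(c-C/k)\ell^{2n}R+Ck^{-2}(\|\tilde\Theta\|^2+\delta^2)+C\ell^{2n}w^2 .$$

The function $\Phi$ is smooth and bounded, and it equals $\Pi^\perp\Phi\Pi^\perp$ on $J_n(\mathbb X)$. Hence $\|\Phi(\eta)-\Pi^\perp\Phi(\xi)\Pi^\perp\|\le C(\|\tilde\eta\|+\delta)$, and
$$\tfrac{d}{dt}\|\tilde\Theta\|^2\le-\|\tilde\Theta\|^2+C(\ell^{2n}R+\delta^2).$$
Choosing first $c_2$ small and then $k^*$ large gives (15). ∎

*Proof of Theorem 2.* The matrix $\Theta$ is bounded because $\|\Phi\|=1$. Also $k(t)\le k(0)+t$. By (14), $W$ is bounded on bounded time intervals, so solutions exist for all $t\ge0$.

(i) Suppose that $k$ is unbounded. Then (15) holds with $w=0$ from some time on, so $V$ decays exponentially. Since $\dot k\le e^2\le CV$, the gain is bounded, a contradiction.

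Thus $k$ is bounded and $\dot k$ is integrable. By (13) and (14), $\dot W\le-(c-C\dot k)W+C\ell^2$, so $W$ is bounded by Gronwall's inequality. All states are therefore bounded. It follows that $\dot k$ is uniformly continuous, and Barbalat's lemma gives $e\to0$.

(ii), (iii) For constant $k$, (14) gives boundedness. If $w=0$, then $V$ decays exponentially by (15), and (9) gives the claim for $\Pi$. In general, (15) gives $\limsup V\le C\ell^{2n}\limsup w^2$, while $\ell^{2n+1}e^2\le CV$. ∎

**Remark 2.** Some bound on the size of the generator is unavoidable. Suppose that a locally Lipschitz time-invariant controller regulates $\dot e=u-\mathbf u$, with bounded state, for all $2\pi$-periodic trigonometric polynomials $\mathbf u$ of degree at most $j$. Passing to $\omega$-limit sets shows that its dynamics at $e=0$ generate each of these signals. The locally Lipschitz map from its initial state to the first $2j+1$ Fourier coefficients of its output is then onto. The controller must therefore have at least $2j+1$ states.

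## IV. Higher Relative Degree and a Converse Result

### A. Output feedback systems

Consider the class studied in [13], [14],
$$\dot z=f(z,y,v),\qquad\dot q=A_rq+g(z,y,v)+B_rbu,\qquad y=\Gamma_rq,\qquad e=y-h(v). \tag{17}$$
Here $q\in\mathbb R^r$ with $r\ge2$, the constant $b>0$ is unknown, and $A_r,B_r,\Gamma_r$ are the versions of $A,B,\Gamma$ of size $r$. Assumptions 1 and 2 are unchanged. Define $\mathbf q_1=h$ and $\mathbf q_{i+1}=L_s\mathbf q_i-g_i(\mathbf z,h,v)$. Assumption 3 now refers to $\mathbf u=\mathbf q_{r+1}/b$.

As in [13], use the input filter
$$\dot{\hat q}=\hat M\hat q+B_ru,\qquad \hat M=A_r-\hat N\Gamma_r\ \text{ Hurwitz}.$$
With $\tilde q=q/b-\hat q$, we get
$$\dot z=f(z,y,v),\qquad\dot{\tilde q}=\hat M\tilde q+(\hat Ny+g)/b,\qquad\dot y=g_1+b\tilde q_2+b\hat q_2 . \tag{18}$$
This has the form (1), with input $\hat q_2$.

For the analysis, append $\dot\varkappa=\hat M\varkappa+B_r\mathbf u(v)$ to the exosystem, with $\varkappa$ in a forward invariant ellipsoid. Then (18) satisfies Assumption 1, with steady state $(\mathbf q_1,\dots,\mathbf q_r)^\top/b-\varkappa$ for $\tilde q$ and steady-state input $\varkappa_2$.

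System (18) also satisfies Assumption 2. To see this, apply Property 1 to the vector formed by $\bar z$ and the deviation of $(\hat Ny+g)/b$ from its steady state. Then add a small multiple of a quadratic Lyapunov function for $\hat M$. Finally, (18) satisfies Assumption 3 with size $d+r$, by the following lemma, proved in Appendix B.

**Lemma 4.** Let $x(t)$ and $\mathbb X$ be as in Assumption 3, and let $\dot\varkappa=\hat M\varkappa+B_rH(x)$. Then $(x(t),\varkappa(t))$ exponentially approaches an algebraically minimal set of the combined system.

Choose $\rho$ by (4) for the system (18), and retain the equations for $\eta$ and $\Theta$ in (10). Put $\alpha_1=\eta_0+u_s$ and $\epsilon_0=0$. For $i=1,\dots,r-1$, define
$$
\begin{aligned}
\epsilon_i&=\hat q_{i+1}-\alpha_i,\\
\alpha_{i+1}&=\hat N_{i+1}\hat q_1+\mathcal D\alpha_i-\epsilon_{i-1}-\epsilon_i-k^9\rho(e)\Big[\Big(\frac{\partial\alpha_i}{\partial e}\Big)^2+\Big(\frac{\partial\alpha_i}{\partial k}\Big)^2\Big]\epsilon_i .
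\end{aligned}
$$
Each $\alpha_i$ is a smooth function of $e,k,\eta,\Theta,\hat q_1,\dots,\hat q_i$. The symbol $\mathcal D\alpha_i$ denotes its derivative along the known equations for $\eta,\Theta,\hat q_1,\dots,\hat q_i$, with $e$ and $k$ held fixed. Set
$$u=\alpha_r,\qquad\dot k=\frac{\varrho}{1+\varrho},\qquad\varrho=e^2+\|\epsilon\|^2,\qquad k(0)\ge1. \tag{19}$$

**Theorem 3.** Let (17) satisfy Assumptions 1–3, and let $n\ge n_{d+r}$ and $m\ge m_{d+r}$. Then the regulator just defined solves Problem 1. If $k$ is instead a constant above a threshold depending on $v(0)$, then all solutions are bounded and $e\to0$ exponentially.

*Proof.* Lemma 3 applies to (18) with $w=\epsilon_1$. In the derivative of $\|\epsilon\|^2$ the products $\epsilon_i\epsilon_{i+1}$ cancel, and completing squares gives
$$\tfrac{d}{dt}\|\epsilon\|^2\le-2\|\epsilon\|^2+\frac{r(\dot e^2+\dot k^2)}{k^9\rho(e)} .$$
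Now $\dot e=b(\Gamma\bar\eta+u_s+p+\epsilon_1)$, $u_s^2=k^8\rho(e)^2e^2$ and $\dot k^2\le\varrho$. Therefore
$$\tfrac{d}{dt}\|\epsilon\|^2\le-2\|\epsilon\|^2+\frac Ck(R+\|\epsilon\|^2). \tag{20}$$

Put $W_r=W+c_3\|\epsilon\|^2$ with $c_3>0$ small. By (14) and (20),
$$\dot W_r\le-cW_r+C(\dot kW_r+\ell^2+\|\epsilon\|^2). \tag{21}$$
Bounds on $W_r$ and $k$ imply bounds on all states, through $\hat q_1=y/b-\tilde q_1$ and $\hat q_{i+1}=\epsilon_i+\alpha_i$. Hence solutions exist for all $t\ge0$.

Put $V_r=V+c_4\ell^{2n}\|\epsilon\|^2$, where $c_4$ is the constant $C$ in (15). For $t\ge t_0$ and all sufficiently large $k$, (15) and (20) give
$$\dot V_r\le-cV_r+C\delta^2 .$$
This proves the claim for constant $k$. Since $\varrho\le CV_r$, it also shows, as in Theorem 2, that the dynamic gain is bounded. For the dynamic gain,
$$\|\epsilon\|^2\le\varrho=\dot k(1+\varrho)\le C\dot k(1+W_r).$$
Substituting this into (21) and using the integrability of $\dot k$ shows that $W_r$ is bounded. Barbalat's lemma then gives $\varrho\to0$. ∎

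### B. Necessity of a polynomial generator

Call a controller $\dot\vartheta=K_1(\vartheta,e)$, $u=K_2(\vartheta,e)$ *elementary* if $K_1$ and $K_2$ are finite compositions of polynomials, $\exp$, $\sin$, $\cos$, $\arctan$, and reciprocals, logarithms and square roots of everywhere positive expressions. This includes linear controllers, polynomial adaptive laws, and networks with $\tanh$ or Gaussian units.

**Theorem 4.** Let (1) satisfy Assumptions 1 and 2, and let $v(0)$ lie in a minimal set of the exosystem. Suppose that some elementary controller produces a bounded closed-loop solution with $e\to0$. Then the condition in Assumption 3 holds for this $v(0)$ and some $d$. Consequently, the conclusions of Theorem 2 hold for this $v(0)$ for all sufficiently large $n$ and $m$.

*Proof.* By Assumption 2, $\bar z\to0$. On the $\omega$-limit set of the solution we have $\bar z=0$ and $e=\dot e=0$, and hence $K_2(\vartheta,0)=\mathbf u(v)$. Choose a minimal subset of this limit set.

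Its projection to $v$ is a nonempty compact invariant subset of the minimal set containing $v(0)$, so it contains $v(0)$. Its projection to $\vartheta$ is a minimal set of $\dot\vartheta=K_1(\vartheta,0)$. Thus $\mathbf u(v(t))=K_2(\vartheta(t),0)$ along some orbit in that set.

Adjoin to $\vartheta$ every subexpression of $K_1(\cdot,0)$ and $K_2(\cdot,0)$. Also adjoin both $\sin a$ and $\cos a$ whenever either occurs, and adjoin $1/(1+a^2)$, $1/a$ and $1/\sqrt a$ whenever $\arctan a$, $\log a$ and $\sqrt a$ occur, respectively. By the chain rule, the enlarged state obeys a polynomial differential equation, and $K_2$ is one of its coordinates. The enlargement is continuous and maps orbits to orbits, so the image of the minimal set is minimal. ∎

## V. Examples

### A. Example 1: Linear and Van der Pol exosystems

Let $\mathbf u$ be a trigonometric polynomial with at most $n$ exponential terms. Then $(n,1)$ is admissible, and Theorem 2 covers the setting of [11] even when some modes are absent.

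Suppose instead that $\ddot{\mathbf u}=\sigma_1(1-\mathbf u^2)\dot{\mathbf u}-\sigma_2\mathbf u$, with unknown $\sigma_1,\sigma_2>0$. Then $(2,3)$ is admissible. The regulator with $(n,m)=(2,3)$ also handles, without modification, a biased sinusoid and the signal $\mathbf u=1/(2+\cos\sigma t)$. The latter has infinitely many harmonics and satisfies
$$\mathbf u\ddot{\mathbf u}-2\dot{\mathbf u}^2-\sigma^2\mathbf u^2+2\sigma^2\mathbf u^3=0,\qquad\mathbf u\ge1/3 .$$

### B. Example 2: Removal of a singularity

Let $\dot v_1=v_2$, $\dot v_2=-v_1^3$ and $\mathbf u=v_2$, on the orbit $v_1^4+2v_2^2=E_0>0$. Elimination gives the non-Lipschitz equation $\ddot{\mathbf u}=-3\mathbf u|\dot{\mathbf u}|^{2/3}$.

No pair with $n\le3$ is admissible. If one were, $\mathbf u^{(3)}$ would locally be a smooth function of $(\mathbf u,\dot{\mathbf u},\ddot{\mathbf u})$. But at $v_1=0$ these three signals have zero derivative, whereas $\mathbf u^{(4)}=-6v_2^3\ne0$. At the next order the singularity disappears:
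$$\mathbf u^{(4)}=27E_0\mathbf u-60\mathbf u^3 .$$
Hence $(4,3)$ is admissible for every value of the unknown energy $E_0$.

### C. Example 3: Tracking a Duffing oscillator

The system
$$\dot z=-2z+y+2v_1,\qquad\dot y=v_2^2+zy+u,\qquad e=y-v_1,$$
with $\dot v_1=v_2$ and $\dot v_2=-v_1-v_1^3$, is treated in [10] by Gaussian process approximation. Append $\dot v_3=-2v_3+3v_1$ to the exosystem. Then $\mathbf z=v_3$ and $\mathbf u=v_2-v_2^2-v_1v_3$.

Every trajectory $v(t)$ exponentially approaches a periodic orbit or the origin, so Assumption 3 holds with $d=3$. Here $\dot{\bar z}=-2\bar z+e$ and $p=\bar ze+v_1\bar z+v_3e$. Thus (2) holds with multiples of $\bar z^2+\bar z^4$ and $1+e^2$ as $U$ and $\gamma$. With $\rho=1+e^4$ and $(n,m)=(n_3,m_3)$, the single regulator (10), (11) achieves exact regulation for all initial states of the plant and the oscillator.

## VI. Conclusion

On an algebraically minimal set, the output of a polynomial system always satisfies a nonsingular polynomial differential equation of bounded order and degree. Learning that equation from a multivariate Hankel matrix gives a smooth, explicit regulator. It achieves exact global regulation of the minimum-phase plants (1) and (17) without the equations of the exosystem.

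Three limitations remain. Theorem 1 gives no formula for $n_d$ and $m_d$, and the order and gains of the regulator can be large. The threshold $k^*$ is not shown to be uniform over signals, which is why Problem 1 is solved with a dynamic gain. Finally, sets that contain an equilibrium together with other orbits, such as the Lorenz attractor, are not algebraically minimal and are not covered.

## Appendix

### A. Proof of Property 1

Local Lipschitz continuity gives $\|p\|^2\le\pi(\|\bar z\|)\|\bar z\|^2+\pi(|e|)e^2$ for a continuous nondecreasing $\pi$. Choose $\bar\alpha\in\mathcal K_\infty$ with $V_z\le\bar\alpha(\|\bar z\|)$. The function $\varsigma^2/\alpha(\varsigma)$ is bounded on bounded sets. Hence there is a smooth $\kappa>0$ such that $\kappa(\varsigma)\exp(-\varsigma)$ is nondecreasing and
$$\kappa(V_z)\alpha(\|\bar z\|)\ge4\pi(\|\bar z\|)\|\bar z\|^2 .$$

Put $U=\int_0^{V_z}\kappa$. Since $V_z=O(\|\bar z\|^2)$ near zero,
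$$U\le\kappa(V_z)\min\{V_z,1\}\le C\kappa(V_z)\alpha(\|\bar z\|).$$
Treating the cases $\alpha\ge2\gamma_0e^2$ and $\alpha<2\gamma_0e^2$ separately gives
$$\dot U\le-\tfrac12\kappa(V_z)\alpha(\|\bar z\|)+\kappa\big(\bar\alpha\circ\alpha^{-1}(2\gamma_0(e)e^2)\big)\gamma_0(e)e^2 .$$
These inequalities imply (2). ∎

### B. Proof of Lemma 4

For $x\in\mathbb X$, with orbit $x(\cdot)$, let $\tau(x)=\int_0^\infty \exp(\hat M\varsigma)B_rH(x(-\varsigma))\,d\varsigma$. The graph of $\tau$ is compact and invariant.

To prove convergence, fix a small $\iota>0$. On $[(1-\iota)t,t]$, compare the given solution with the orbit in the graph that starts above a point of $\mathbb X$ nearest to $x((1-\iota)t)$. The $x$-components differ by at most $C\exp(L\iota t)\,\delta((1-\iota)t)$, where $L$ is a Lipschitz constant of $S$ on a ball containing both. At time $t$, the $\varkappa$-components differ by at most a multiple of this quantity plus $C\exp(-c\iota t)$. Both bounds decay exponentially if $\iota$ is small enough.

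To prove algebraic minimality, fix an orbit $\mathcal O$ in the graph and an integer $j$. The polynomials that vanish on $\mathcal O$ and have degree at most $j$ in $\varkappa$ form a finitely generated $\mathbb R[x]$-module. It is closed under the Lie derivative. Let $F_1,F_2,\dots$ be finitely many generators, and let $\mathcal I(x)$ be the real span of the polynomials $F_i(x,\cdot)$.

Along any solution, the vector $(F_i)$ obeys a linear differential equation whose coefficients depend only on $x(t)$. Composition with the affine solution map $\varkappa(0)\mapsto\varkappa(t)$ therefore takes $\mathcal I(x(t))$ onto $\mathcal I(x(0))$.

It follows that the dimensions of $\mathcal I(x)$ and $\mathcal I(x)+\mathbb R$ are constant along orbits. They are ranks of polynomial matrices in $x$. Algebraic minimality, applied to the minors, makes both constant on $\mathbb X$. The constant polynomial $1$ is not in $\mathcal I(x)$ along $\mathcal O$, and hence it is not in $\mathcal I(x)$ for any $x\in\mathbb X$. By constant rank and compactness, its distance from $\mathcal I(x)$ is bounded away from zero.

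Suppose that some $F\in\mathcal I(x)$, with $x\in\mathbb X$, satisfied $F(\tau(x))=1$. Then the polynomials
$$\varkappa\mapsto F\big(\tau(x)+\exp(\hat Mt)(\varkappa-\tau(x(-t)))\big)$$
would belong to $\mathcal I(x(-t))$ and converge to $1$ as $t\to\infty$, a contradiction. Hence every $F_i$ vanishes on the whole graph. Since $j$ was arbitrary, the graph is algebraically minimal. ∎
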